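# Lower Bounds for Finite Horizon Planning with a Simulator under Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online resource allocation, requests arrive over a finite horizon and an agent accepts some of them subject to hard budgets. The requests may be arbitrarily correlated, and the agent knows their law only through a simulator. Recent algorithms reach accuracy $\varepsilon$ per period at a cost per decision that is independent of the horizon but exponential in a power of $1/\varepsilon$. It has been open whether the cost can be polynomial in both the horizon and $1/\varepsilon$. We show that it cannot. Online bipartite matching with maximum degree three needs $\exp(\tilde\Omega(\varepsilon^{-1/3}))$ simulator calls, even for fractional policies. Fractional allocation of only two resources needs superpolynomially many calls. With a single budget and indivisible requests of size at most three, accuracy $T^{-2}$ over a horizon $T$ needs $\exp(\tilde\Omega(T^{1/3}))$ calls. All three bounds are information-theoretic and hold for every adaptive randomized algorithm.

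## I. Introduction

Planning with a simulator is a basic problem of reinforcement learning. Sparse sampling [1] solves it at a cost that is independent of the number of states but exponential in the horizon $T$. The lower bound in [1] uses actions that lead to exponentially many different parts of the state space. Many constrained problems lack this feature. In revenue management, online matching and multiple stopping, the randomness is exogenous and the actions only use up budgets. One simulated scenario then shows the outcome of every action sequence on that scenario, a fact exploited by hindsight learning [2].

For multistage stochastic programs, scenario tree methods have sample bounds that are exponential in $T$, and [3], [4] suggest that the problems are intractable. The lower bound in [5] applies only to sample average approximation. Polynomial algorithms are known for broad classes when $T$ is fixed [6].

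More recent work avoids the exponential dependence on $T$. Chen and Goldberg [7] solve optimal stopping to accuracy $\varepsilon$ with $\exp(O(\varepsilon^{-2}))T^{O(1/\varepsilon)}$ calls. Zhang and Jaillet [8] give a recursive mirror descent method for multistage convex programs. The work closest to ours is that of Cetin, Chen and Goldberg [9]. For normalized online packing with sparse columns and general correlations, they give a fractional policy that loses at most $\varepsilon T$ and makes $\mathrm{poly}(1/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$ calls per decision. This leaves open whether online packing has a fully polynomial scheme.

In this paper, we answer that question in the negative. To the best of our knowledge, no superpolynomial lower bound on simulator calls was known for online packing. The PSPACE-hardness of online stochastic matching [10] concerns computation when the distribution is given. The lower bounds for local computation of matchings [11] concern offline graphs and a different oracle.

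We borrow several tools. Our first construction applies Shamir's secret sharing [12] recursively, with the soundness argument of the sum-check protocol [13]. The second uses the change of measure for markets with transaction costs [14], an H-coefficient argument [15], and a composition by lazy simulation in the spirit of [16].

### Our contributions:

1. We show that fractional online bipartite matching of maximum degree three needs $\exp(\tilde\Omega(\varepsilon^{-1/3}))$ calls (Theorem 1). An exponential dependence on a power of $1/\varepsilon$, as in [9], is therefore necessary.
2. We show that a single budget is exponentially hard when requests are indivisible. This holds even for multiple stopping in which each exercise uses one, two or three rights (Theorem 2).
3. We show that convexity and a small number of constraints do not suffice together. Fractional allocation of two resources needs $\exp(\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)))$ calls (Theorem 3).
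4. Each bound applies both to estimating the optimal value and to acting nearly optimally (Proposition 1).

## II. The framework and problem formulation

An *instance* consists of budgets for $d$ resources and a finite rooted tree of depth $T$ with transition probabilities. A *scenario* is a path from the root to a leaf. Every node other than the root carries a *request*, which is a possibly empty list of options. An option has a reward in $[0,1]$ and a consumption vector in $\mathbb R_+^d$.

A policy observes the nodes of a random scenario one at a time and chooses at most one option at each. A *fractional* policy instead gives the options nonnegative weights of sum at most one. Rewards and consumption are linear in these weights. The budgets must hold on every scenario. Let $\mathrm{OPT}\le\mathrm{OPT}_f$ be the optimal expected rewards of ordinary and fractional policies that know the instance. Deterministic policies attain both.

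The tree, its probabilities and the budgets are public. The requests are not. A *query* names any scenario and returns all the requests on it. A *planner* is an algorithm that acts as a policy but knows the requests only through queries and the nodes observed so far.

**Remark 1.** The simulator of [7], [9] returns a random continuation of a given history. One query implements it, so our lower bounds apply to that simulator as well. In our constructions, each chance move occupies a period with an empty request, and short scenarios are padded with empty periods.

Consider two distributions on instances with the same public part, whose members we call *yes* and *no* instances. They form a *$(\Delta,Q)$-hard pair* if the following hold for some number $v$:

- Every yes instance has $\mathrm{OPT}\ge v$, and every no instance has $\mathrm{OPT}\le v-3\Delta$.
- For every algorithm making at most $Q$ queries, the two laws of its output are within total variation distance $1/4$.

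The pair is *strongly* hard if every no instance also has $\mathrm{OPT}_f\le v-3\Delta$. The following reduction explains the definition.

**Proposition 1.** *Suppose that a class of instances contains a $(\Delta,Q)$-hard pair with $\Delta\le T$.*

*(a) Estimating $\mathrm{OPT}$ within $\Delta$, with probability $2/3$ on every instance, needs more than $Q$ queries.*

*(b) A planner with expected reward at least $\mathrm{OPT}-\Delta$ on every instance needs more than $Q\Delta^2/(3T^2)-1$ queries per episode.*

*If the pair is strongly hard, the same statements hold for $\mathrm{OPT}_f$ and for fractional planners.*

*Proof.* Comparing an estimate with $v-3\Delta/2$ distinguishes the distributions with advantage at least $1/3$. This proves (a).

For (b), run the planner on $\lceil 2T^2/\Delta^2\rceil\le 3T^2/\Delta^2$ independent scenarios, each supplied by one extra query. Its mean reward is at least $v-\Delta$ on yes instances and at most $v-3\Delta$ on no instances. By Hoeffding's inequality, comparing the average with $v-2\Delta$ errs with probability less than $1/3$. The same arguments give the last statement. ∎

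## III. Two games with a hidden secret

In both games below, a secret at the root determines how well an informed player can do. The secret can be recovered from all the leaves of a tree, but a small set of leaves says almost nothing about it.

### A. The labelling game

Fix $n\ge1$ and a prime $q$ with $4n<q\le 8n$. Consider the tree whose nodes are the words of length at most $n$ over $\mathbb F_q\setminus\{0\}$. Give each internal node $u$ an independent uniform *slope* $r_u\in\mathbb F_q$. Starting from a secret $s_\emptyset\in\mathbb F_q$, define labels by

$$s_{ux}=s_u+r_ux .$$

**Lemma 1.** *(a) If an algorithm adaptively reads fewer than $2^n$ leaf labels, the law of its output does not depend on $s_\emptyset$.*

*(b) Fix the slopes and the secret. Let $c_\emptyset\ne s_\emptyset$, and let $c_{ux}=c_u+\rho_ux$ for arbitrary $\rho_u\in\mathbb F_q$. Then $c_u=s_u$ at a uniformly random leaf $u$ with probability at most $1/4$.*

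*Proof.* For (a), first fix a set $U$ of fewer than $2^n$ leaves. We show by induction that the law of its labels does not depend on $s_\emptyset$. For $n=0$ the set is empty.

For $n\ge1$, the subtrees of the children are independent given $r_\emptyset$. At most one of them contains $2^{n-1}$ or more members of $U$. By induction, the labels read in the other subtrees have conditional laws that depend on neither $s_\emptyset$ nor $r_\emptyset$. The exceptional child $x$ has the label $s_\emptyset+r_\emptyset x$, which is uniform. This completes the induction.

Now fix the coins of an adaptive algorithm. The probability of any transcript is then the probability that a fixed set of leaves has given labels. Hence (a) follows.

For (b), the difference $e_u=c_u-s_u$ satisfies $e_{ux}=e_u+(\rho_u-r_u)x$. If $e_u\neq0$, at most one value of $x$ gives $e_{ux}=0$. The probability of ever reaching zero is thus at most $n/(q-1)\le1/4$. ∎

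In this game the yes case is $s_\emptyset=1$ and the no case is $s_\emptyset=0$. We write $b=\lceil\log_2q\rceil$ and $M=2^b$, and we denote the label of the leaf that is reached by $s^*$.

### B. The betting game

Fix a large integer $j$ and put

$$m=2^j,\quad R=m^4,\quad \gamma=2j^2,\quad N=\gamma R,\quad D=2NR,\quad k=\lfloor j/\log_2\gamma\rfloor .$$

Then $N^2/D=j^2$ and $\gamma^k\le m$.

A *block* is a complete 4-ary tree of depth $D+j$. The four edges leaving a node are labelled by the pairs $(x,y)\in\{\pm1\}^2$. Each internal node $u$ has an independent weight $r_u$. At *shallow* nodes, those of depth less than $D$, the weight is uniform on $\{\pm1\}$. At the remaining *deep* nodes it is uniform on $\{-R,\dots,R\}$.

The block has a secret $\kappa\in\{0,\dots,2N\}$. Nodes of depth less than $\kappa R$ are called *taxed*. They are all shallow. The edge $(x,y)$ leaving $u$ has the increment $r_ux$ if $u$ is taxed, and $r_uy$ otherwise. The *sum* $S$ of an end node is the sum of the increments on its path.

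We stack $k$ levels of blocks. The top block has the secret $\kappa_1$, which is $0$ in the yes case and $1$ in the no case. For $i<k$, an end node of level $i$ with sum $S_i$ is the root of a new block. The secret $\kappa_{i+1}$ of that block is $N+S_i$, clipped to $[0,2N]$. Each leaf of the whole tree carries the *liability*

$$Y=\gamma^kS_k-N\sum_{i=1}^{k-1}\gamma^i .$$

A random path is generated by $H=2k(D+j)$ fair coins, with $x$ tossed before $y$ at each node. The player knows all the weights and secrets. Before each toss he chooses a stake $a\in[-A,A]$, where $A=\gamma^kR\le m^5$. He gains $ax-|a|/N$ on an $x$ coin and $ay$ on a $y$ coin. Let $G$ be his total gain. We have $|G|\le2AH$ and $|Y|\le\gamma^k(D+jR+N)\le AH$.

**Lemma 2.** *Fix all the weights, and let $\eta=2ke^{-j^2/32}$. For sufficiently large $j$:*

*(a) $\mathbb EY$ depends on neither the weights nor $\kappa_1$.*

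*(b) If $\kappa_1=0$, some strategy has $\mathbb E(Y-G)^+\le3AH\eta$.*

*(c) If $\kappa_1=1$, every strategy has $\mathbb E(Y-G)^+\ge1/(2m)$.*

*Proof.* Every increment has conditional mean zero, so $\mathbb ES_k=0$. This gives (a).

Define the *honest* strategy as follows. At a node $u$ of level $i$, it stakes $\gamma^ir_u$ on $x$ if $u$ is taxed, and on $y$ otherwise. It stakes nothing on the other coin. Its gain is

$$G^*=\sum_{i=1}^k\big(\gamma^iS_i-\kappa_iR\gamma^i/N\big)=\sum_{i=1}^k\big(\gamma^iS_i-\kappa_i\gamma^{i-1}\big).$$

Let $E$ be the event that, in every block on the path, all partial sums of the shallow increments lie in $[-N/2,N/2]$. On $E$ we have $|S_i|\le N/2+jR\le N$. No secret is clipped, and the sum telescopes:

$$Y=G^*+\kappa_1\quad\text{on }E. \tag{1}$$

Define a measure $\tilde{\mathbb P}$ by the density $\prod(1+r_ux/N)$, where the product runs over the taxed nodes of the path. Under both measures the shallow increments are $\pm1$. Their conditional means are nonnegative and add up to at most $D/N=2R\le N/4$ in each block. The maximal Azuma–Hoeffding inequality gives

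$$\max\{\mathbb P(E^c),\tilde{\mathbb P}(E^c)\}\le2k\exp\big(-(N/4)^2/(2D)\big)=\eta .$$

Together with (1), this proves (b).

Under $\tilde{\mathbb P}$, the $x$ coin at a taxed node has mean $r_u/N$, and all other coins are fair. Hence $\tilde{\mathbb E}G\le0$ for every strategy, while $\tilde{\mathbb E}G^*=0$. If $\kappa_1=1$, then (1) yields

$$\tilde{\mathbb E}[(Y-G)1_E]=\tilde{\mathbb E}[(1+G^*-G)1_E]\ge1-(1+4AH)\eta\ge\tfrac12 .$$

The last step holds for large $j$, since $AH=2^{O(j)}$.

The taxed nodes form an initial segment of the path in each block. Using $1+t\le e^t$, the density is therefore at most $e^{k/2}\le m$ on $E$. This proves (c). ∎

**Lemma 3.** *Suppose that an algorithm adaptively reads at most $Q$ liabilities. The laws of its output under $\kappa_1=0$ and $\kappa_1=1$ are within total variation distance $Q(2/m)^k$.*

*Proof.* We first study one block. A query to it names an end node and returns its sum.

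*Step 1: domination.* Let $\tau$ be a list of queries together with answers. Let $P_\kappa(\tau)$ be the probability that these queries receive these answers when the secret is $\kappa$. Call the weights *safe* if $|r_u|\le R-m^2$ at every deep node on the queried paths.

If $\tau$ has fewer than $m$ queries, let $\mu(\tau)$ be the probability that the weights are safe and give these answers with secret $0$. Otherwise let $\mu(\tau)=0$. We claim that

$$\mu(\tau)\le P_\kappa(\tau)\quad\text{for all }\kappa\text{ and }\tau. \tag{2}$$

Let $U$ be the set of queried end nodes, with $|U|<m$, and let $\mathcal T$ be the union of their paths. The weight assignments on $\mathcal T$ are equally likely. It therefore suffices to map the safe assignments injectively to valid assignments, so that the sums on $U$ under secret $0$ become the sums under secret $\kappa$.

At each shallow node of $\mathcal T$, designate one outgoing edge $(x,y)$ of $\mathcal T$. If the node is taxed under $\kappa$, replace $r_u$ by $r_uxy$. Increments on designated edges are unchanged, and the others change by at most $2$. Each undesignated shallow edge on a path branches away from a different member of $U$, so there are fewer than $m$ of them. Let the *discrepancy* $e$ of a node be its new partial sum minus its old one. Then $|e|\le2m$ at depth $D$.

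Now treat the deep nodes from the top down. At a node $u$ with discrepancy $e$, choose a sign $y^*$ such that at least half of the members of $U$ below $u$ lie under edges with $y=y^*$. This choice depends only on $U$. Replace $r_u$ by $r_u-ey^*$. A child then has discrepancy $0$ if $y=y^*$, and $2e$ otherwise.

Every change of a deep weight is at most $2m\cdot2^{j-1}=m^2$, so the new weights are valid. A member of $U$ could have nonzero discrepancy only if all $j$ deep edges on its path had $y\ne y^*$. That would imply $1\le|U|/2^j<1$. Finally, the map can be undone from the top down, so it is injective. This proves (2).

*Step 2: a block that rarely reads its secret.* We imitate the block by the following procedure. It samples weights as new nodes are queried. As long as the weights are safe and the current query is among the first $m-1$, it answers as if the secret were $0$.

At the first query for which this fails, the procedure reads $\kappa$. For that query and all later ones, it extends the current list $\tau$ to a list $\tau'$ with probability proportional to $P_\kappa(\tau')-\mu(\tau')$. These numbers are nonnegative by (2).

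The procedure produces $\tau$ without having read $\kappa$ with probability $\mu(\tau)$. By induction, it produces $\tau$ having read $\kappa$ with probability $P_\kappa(\tau)-\mu(\tau)$. Indeed, the probability of producing $\tau$ and answering the next query by the second rule is

$$P_\kappa(\tau)-\sum_{\tau'}\mu(\tau')=\sum_{\tau'}\big(P_\kappa(\tau')-\mu(\tau')\big),$$

where the sums run over the possible answers. The imitation is therefore exact.

Each query meets at most $j$ new deep weights. It finds an unsafe one with conditional probability at most $2jm^2/(2R+1)\le1/m$. If $Z$ is the number of queries that the block receives, then

$$\mathbb P(\kappa\text{ is read})\le\frac{\mathbb EZ}{m}+\mathbb P(Z\ge m)\le\frac2m\,\mathbb EZ. \tag{3}$$

*Step 3: composition.* Reading a liability is one query to a block of level $k$. Replace all blocks of that level by independent copies of the procedure. Each copy obtains its secret, if it needs it, by one query to its parent block. The algorithm and these copies together form an adaptive algorithm that queries level $k-1$.

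Repeat this replacement up to the top. No replacement changes the law of the output. By (3), the secret $\kappa_1$ is read with probability at most $Q(2/m)^k$. Until it is read, the execution does not depend on it. ∎

## IV. Lower bound analysis

We now realize the two games as allocation problems. Throughout, $c_0>0$ denotes a sufficiently small absolute constant.

### A. Online bipartite matching

In a matching instance every budget is one. Each option uses one unit of a single resource and has reward one. The *degree* of a request is its number of options. The degree of a resource is the number of requests on a scenario that can use it.

**Theorem 1.** *For all sufficiently small $\varepsilon>0$ and all $T\ge1/\varepsilon$, the matching instances with all degrees at most three contain a strongly $(\varepsilon T,Q)$-hard pair with*

$$Q\ge\exp\!\big(c_0\,(\varepsilon\log(1/\varepsilon))^{-1/3}\big).$$

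*Proof.* *Construction.* We draw the labelling game as a layered directed graph. Layer $0$ consists of the source $(1,0)$. Every later layer is a copy of $\mathbb F_q\times\{0,\dots,M-1\}$. The arcs into a layer are of one of two kinds:

- Into a *choice layer* of index $i<b$, the arcs go from $(c,\rho)$ to $(c,\rho)$ and to $(c,\rho\oplus2^i)$, where $\oplus$ is bitwise exclusive or.
- Before a *chance layer*, a uniform $x\in\mathbb F_q\setminus\{0\}$ is revealed. The arcs go from $(c,\rho)$ to $(c+\rho x,\rho)$.

A round consists of the choice layers of indices $0,\dots,b-1$, followed by one chance layer. We use $n$ rounds and then the $b$ choice layers once more. There are $\Lambda=n(b+1)+b$ layers after the source. The *sink* is the vertex $(s^*,0)$ of the last layer.

Every vertex is a resource. Every vertex $w$ other than the source also gives a request, which can use $w$ or an in-neighbor of $w$. These requests arrive layer by layer. One final request can use only the sink. All degrees are at most three, and there are $\nu=\Lambda qM+1$ requests. Only the final request depends on the labels, so a query reveals only one leaf label.

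*Yes instances.* Consider the walk from the source that sets $\rho=r_u$ in each round, where $u$ is the current node of the labelling tree, and sets $\rho=0$ at the end. It reaches the sink. Serve each request on this walk by the preceding vertex, the final request by the sink, and every other request by its own vertex. This is an online policy, and it serves all $\nu$ requests.

*No instances.* Given the history, let $h(w)\in[0,1]$ be the largest probability with which an online walk from $w$ reaches the sink. In the last layer, $h$ is the indicator of the sink. In earlier layers, $h(w)$ is the conditional expectation of the largest value of $h$ among the out-neighbors of $w$. By Lemma 1(b), $h(\text{source})\le1/4$.

Fix a fractional policy. Let $g(w)$ be the fraction of request $w$ that is served by in-neighbors, and let $\delta(w)$ be its unserved fraction. After request $w$, exactly $g(w)+\delta(w)$ of resource $w$ remains. Put

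$$\Phi_0=h(\text{source}),\qquad \Phi_t=\sum_{w\in\text{layer }t}h(w)\big(g(w)+\delta(w)\big).$$

The remainder of $w$ is fixed before the next chance move, and only out-neighbors of $w$ can use it. Hence

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\mathbb E\sum_{w\in\text{layer }t+1}\delta(w).$$

The unserved fraction of the final request is at least $1-\Phi_\Lambda$. Summing over the layers, the expected total unserved amount is at least $1-\Phi_0\ge3/4$. Thus $\mathrm{OPT}_f\le\nu-3/4$.

*Parameters.* The horizon is $T_0=\nu+n=O(n^3\log n)$. Choose the largest $n$ with $T_0\le1/(8\varepsilon)$. Take $\lfloor T/T_0\rfloor$ disjoint copies of the resources and requests, with the same labels and chance moves. The gap becomes at least $3T/(8T_0)\ge3\varepsilon T$. Lemma 1(a) gives $Q=2^n-1$. ∎

### B. A single budget

We next let $d=1$ and give each nonempty request a single option, which we call an *item*. Its consumption is an integer, called its *size*. Classical multiple stopping is the case in which all sizes equal one.

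**Theorem 2.** *For all sufficiently large $T$, the following hold with one budget and rewards proportional to sizes.*

*(a) With the budget and sizes at most $T^3$, there is a $(T^{-4},Q)$-hard pair with $Q\ge\exp(c_0T/\log T)$.*

*(b) With the budget at most $T$ and sizes in $\{1,2,3\}$, there is a $(T^{-2},Q)$-hard pair with $Q\ge\exp(c_0(T/\log T)^{1/3})$.*

*Proof.* Maximizing the reward means minimizing the expected unused budget. We say that a policy *fails* on a scenario if some budget is left at the end.

*Construction for (a).* Let $\langle\alpha,\beta\rangle$ denote the integer in $\{1,\dots,Mq\}$ that is congruent to $\alpha$ modulo $M$ and to $\beta$ modulo $q$. The budget is

$$B=(2nb+1)Mq+\langle0,1\rangle=\Theta(n^3\log n),$$

and an item of size $w$ has reward $w/B$. Each of $n$ rounds proceeds as follows.

1. The items $\langle2^i,0\rangle$, $0\le i<b$, are offered.
2. A uniform $x\in\mathbb F_q\setminus\{0\}$ is revealed.
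3. The items $\langle-2^i,-2^ix\rangle$, $0\le i<b$, are offered.
4. With probability $1/(2n)$ there is an *audit*. In that case the items $M2^i\le B$, $i\ge0$, are offered and the scenario ends.

If no audit occurs, the item $\langle0,s^*\rangle$ is offered, followed by the items $q2^i\le B$, $i\ge0$. A query reveals at most one leaf label.

Let $\ell$ be the remaining budget. Encode the subsets accepted in steps 1 and 3 as binary numbers $\rho,\rho'\in\{0,\dots,M-1\}$. These two steps change $\ell$ by $\rho'-\rho$ modulo $M$, and by $\rho'x$ modulo $q$.

In a yes instance, choose $\rho=\rho'=r_u$ in every round. The budget suffices for this. After each round, $\ell\equiv0\pmod M$ and $\ell$ is congruent to the current label modulo $q$. Both an audit and the final items can then exhaust the budget exactly, by binary expansion. This policy never fails.

In a no instance, fix a deterministic policy and consider its behavior when no audit occurs. Its choices $\rho$ define a process $c$ as in Lemma 1(b), with $c_\emptyset=1$. Apply that lemma to the actual labels and also to the identically zero labels. With probability at least $1/2$, the final value of $c$ lies outside $\{0,s^*\}$. On this event there are two cases.

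- Some round ends with $\ell\not\equiv0\pmod M$. The policy fails if the first audit occurs in that round, which has probability at least $1/(4n)$.
- Every round has $\rho'=\rho$. Then $\ell\bmod q\notin\{0,s^*\}$ after the last round. The policy fails if no audit occurs, which has probability at least $1/2$.

Every policy therefore fails with probability at least $1/(8n)$, and the gap in value is at least $1/(8nB)$. The horizon is $\Theta(n\log n)$. Take the largest $n$ that fits in $T$ periods. For large $T$ we have $B\le T^3$ and $1/(8nB)\ge3T^{-4}$. Lemma 1(a) gives $Q=2^n-1$, which proves (a).

*Construction for (b).* Use the budget $3B$. Replace every item of size $w$ above by $2w$ consecutive *pieces* of sizes

$$1,\ \underbrace{1,2,\ 1,2,\ \dots,\ 1,2}_{w-1\text{ pairs}},\ 2 .$$

The reward of a piece is one third of its size. The sizes sum to $3w$, and no proper nonempty initial sum is divisible by $3$.

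The items on any scenario have total size at most $3B$, so there are at most $6B$ pieces. Append empty pieces to make the number exactly $6B$. The shape of the tree is then independent of the labels.

After every piece, an *inspection* occurs with probability $p=1/(12B)$. Let $\sigma$ be the total size of all pieces offered so far. An inspection offers one item of size $(-\sigma)\bmod3$, or an empty request if this is zero. It then offers $B$ items of size $3$ and ends the scenario. The budget can be exhausted in an inspection if and only if

$$\ell\equiv0\quad\text{or}\quad\ell\equiv-\sigma\pmod3. \tag{4}$$

With probability at least $1/2$, no inspection occurs.

Suppose that $\ell\equiv0\pmod3$ before the pieces of some item. Accepting all of them, or none of them, maintains (4). Now suppose that the policy first changes its decision at a piece of size $z$. Let $\sigma_0\not\equiv0$ be the total size offered before that piece. Afterwards $\ell\equiv-z$ or $\ell\equiv-\sigma_0$. Neither is congruent to $0$ or to $-\sigma_0-z$. So (4) is violated at once.

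In a yes instance, the policy from (a), applied to all the pieces of each item, still never fails.

In a no instance, fix a deterministic policy $\pi$. Define a policy $\pi'$ for the instance of (a) by running $\pi$ without inspections. It accepts an item when $\pi$ accepts all its pieces. From the first item of which $\pi$ accepts some pieces but not all, it rejects everything. This is a feasible online policy, because no chance move of (a) separates the pieces of an item.

By (a), $\pi'$ fails with probability at least $1/(8n)$. Consider a scenario of (a) on which it fails. If $\pi$ never splits an item there, then $\pi$ fails whenever no inspection occurs. Otherwise, $\pi$ fails when the first inspection comes just after its first change of decision within an item. Either event has probability at least $p/2$. Hence $\pi$ fails with probability at least $1/(192nB)$, and the gap in value is at least $1/(576nB)$.

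The horizon is at most $16B$. Take the largest $n$ with $16B\le T$. Then $n=\Theta((T/\log T)^{1/3})$, and the gap exceeds $3T^{-2}$ for large $T$. Lemma 1(a) again gives $Q=2^n-1$. ∎

**Remark 2.** Sparse sampling [1] reaches any inverse polynomial accuracy with $\exp(O(T\log T))$ queries. The exponent in Theorem 2(a) is thus optimal up to logarithmic factors.

### C. Two resources with fractional decisions

Theorem 1 uses many resources, and Theorem 2 relies on indivisibility. The last result needs neither.

**Theorem 3.** *Consider instances with two resources, at most one option per request, and all nonzero consumption entries in $[1/6,1]$. For all sufficiently small $\varepsilon>0$ and all $T\ge\varepsilon^{-2}$, they contain a strongly $(\varepsilon T,Q)$-hard pair with*

$$Q\ge\exp\!\Big(c_0\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

*Proof.* *Construction.* We encode the betting game. The first resource records the gain, and the second records the current stake. All rewards, consumption vectors and budgets below are divided by $3$ at the end.

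The budgets are $8H$ and $2H$. Let $z_1,\dots,z_H$ be the coins of the game. Put $\varphi_t=1/N$ for an $x$ coin and $\varphi_t=0$ for a $y$ coin. Step $t$ proceeds as follows.

1. Two requests are offered, with consumption $(1-\varphi_t,1)$ and $(1+\varphi_t,1)$.
2. The coin $z_t$ is revealed.
3. Two requests are offered, each with consumption $(1+z_t,1)$.
4. With probability $1/(2H)$ there is an audit, which ends the scenario. It offers $8H$ requests $(1,0)$ of reward $1$, and $2H-2t$ requests $(0,1)$ of reward $2$.

In parts 1 and 3, the reward of a request is the sum of its two consumption entries. Define

$$K=\sum_{t=1}^H(2+z_t-\varphi_t),\qquad\theta=8H-K+Y/A\in[4H,9H].$$

If no audit occurs, the scenario ends with three groups of requests:

- $8H$ requests $(\theta/(8H),0)$ of reward $\theta/(4H)$;
- $8H$ requests $(1,0)$ of reward $1$;
- $2H$ requests $(0,1)$ of reward $1$.

The horizon is $T_0=24H$. A query reveals at most one liability.

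*The value of a policy.* Fix a deterministic fractional policy and consider its behavior when no audit occurs. Let $2t+e_t$ be its consumption of the second resource in the first $t$ steps, with $e_0=0$. Let $C$ be its consumption of the first resource in all $H$ steps.

If the closing requests are used optimally, the total reward is

$$12H-2t-|e_t|$$

after an audit at step $t$, and

$$10H+\theta-(C-K+Y/A)^+$$

if there is no audit. Call $|e_t|$ and $(C-K+Y/A)^+$ the *penalty* in the two cases. By Lemma 2(a), $\mathbb E\theta$ is the same for all instances. Hence there is a constant $v_0$ such that $\mathrm{OPT}_f$ equals $v_0$ minus the smallest expected penalty.

*From policies to bets.* In step $t$, let $p_1,p_2$ be the fractions accepted in part 1, and put $\alpha=p_1+p_2-1\in[-1,1]$. The total fraction accepted in part 3 is then $1-\alpha+e_t-e_{t-1}$. The step consumes

$$2+z_t-\alpha z_t+\varphi_t(p_2-p_1)+(1+z_t)(e_t-e_{t-1})$$

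of the first resource. We have $p_2-p_1\ge|\alpha|-1$, with equality if $p_1=1$ or $p_2=0$.

The stakes $A\alpha$ form a betting strategy. Let $G$ be its gain. Summing over the steps gives

$$C\ge K-G/A-4\sum_{t=1}^H|e_t|. \tag{5}$$

Conversely, every betting strategy is realized by a fractional policy with all $e_t=0$ and equality in (5). That policy uses at most $4H$ of the first resource and $2H$ of the second in the $H$ steps, so it is feasible.

*The gap.* In a yes instance, Lemma 2(b) gives an expected penalty of at most $3H\eta$.

For a no instance, note that the first audit occurs at a given step with probability at least $1/(4H)$. No audit occurs with probability at least $1/2$. By (5) and Lemma 2(c), the expected penalty is at least

$$\frac1{4H}\,\mathbb E\sum_t|e_t|+\frac12\,\mathbb E(C-K+Y/A)^+\ \ge\ \frac{\mathbb E(Y-G)^+}{16HA}\ \ge\ \frac1{32HAm}.$$

For large $j$ we have $3H\eta\le1/(64HAm)$. After the division by $3$, the values $\mathrm{OPT}_f$ of yes and no instances are therefore separated by $\Gamma=1/(192HAm)$. The rewards and consumption entries now lie in the required ranges.

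*Parameters.* For large $j$ we have $H\le m^9$, and so $8T_0/\Gamma\le m^{25}$. Choose $j=\lfloor\frac1{25}\log_2(1/\varepsilon)\rfloor$. Then $\Gamma/T_0\ge8\varepsilon$ and $T_0\le1/\varepsilon$.

Let $\lambda=\lfloor T/T_0\rfloor$. Repeat every request $\lambda$ times in a row, and multiply the budgets by $\lambda$. This multiplies $\mathrm{OPT}_f$ by exactly $\lambda$. Where an optimal fractional policy accepts a fraction $p$, an ordinary policy can accept $\lfloor\lambda p\rfloor$ copies. This is feasible and loses at most $T_0$ in total.

Thus $\mathrm{OPT}$ on yes instances exceeds $\mathrm{OPT}_f$ on no instances by at least

$$\lambda\Gamma-T_0\ge4\varepsilon T-1/\varepsilon\ge3\varepsilon T.$$

By Lemma 3 we may take $Q=\frac14(m/2)^k=\exp(\Theta(j^2/\log j))$. ∎

**Remark 3.** These instances are multistage stochastic linear programs with two state variables and one decision per stage. Rejection is always feasible, so they have relatively complete recourse. Even this class has no algorithm whose sample complexity is polynomial in $T$ and $1/\varepsilon$.

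## V. Conclusions

We showed that online resource allocation with general correlations has no fully polynomial simulation scheme. Together with the upper bound of [9], Theorem 1 shows that the cost of fractional matching with bounded degree is exponential in a power of $1/\varepsilon$. Superpolynomial cost persists with one budget and indivisible requests, and with two budgets and fractional decisions.

Three questions remain. We do not know whether the power $1/3$ in Theorem 1 is optimal. For two resources, a gap remains between our quasi-polynomial lower bound and the exponential upper bound. Finally, our constructions do not cover a single budget with fractional decisions, or with sizes at most two.
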